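\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ques}{Question}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sn}{\sqrt{n}}
\newcommand{\veps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Binary perceptron: all large-margin solutions\\ lie in one wide cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
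\maketitle

\begin{abstract}
Typical solutions of the binary perceptron are isolated. Abbe, Li and Sly showed that at low constraint density $\alpha$ there is nevertheless a rare cluster of almost maximal diameter, the wide web, which their majority algorithm reaches. They asked whether it is unique, and whether other algorithms reach the same cluster. We prove that in both the symmetric and the asymmetric perceptron, a single cluster contains every solution whose margin exceeds the required one by $C\sqrt{\alpha/\log(e+1/\alpha)}$. A path of single flips between any two such solutions can be found in polynomial time. At low density this excess margin is optimal up to the constant. For the symmetric perceptron at fixed margin and low density, we also determine how rare the web is: it holds a fraction $\exp(-\Theta(\alpha^2n/\log(1/\alpha)))$ of the solutions. For the asymmetric perceptron at margin $\kappa>0$, we show that the threshold for diameter $(1-\veps)n$ is $(2+o(1))\kappa^{-2}\veps^2\log(1/\veps)$ as $\veps\to0$.
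\end{abstract}

\section{Introduction}
The binary perceptron is a single neuron with weights $\pm1$ that is asked to store random patterns. Its capacity and the geometry of its solutions were first analyzed in statistical physics \cite{GD88,KM89}, and it has become a standard test of how this geometry affects algorithms.

Throughout, $m=\lfloor\alpha n\rfloor$ and $G$ is an $m\times n$ matrix of independent uniform signs. In the asymmetric binary perceptron (ABP) with margin $\kappa\in\bR$, the set of solutions is
\[
S(G):=\{x\in\{\pm1\}^n:(Gx)_r\ge\kappa\sn\text{ for all }r\le m\}.
\]
In the symmetric binary perceptron (SBP) of \cite{APZ19}, one takes $\kappa>0$ and
\[
\tilde S(G):=\{x\in\{\pm1\}^n:|(Gx)_r|\le\kappa\sn\text{ for all }r\le m\}.
\]

At every positive density almost all solutions are isolated. This was proved in \cite{PX21,ALS21} for the SBP and in \cite{GL26} for the ABP. Yet efficient algorithms succeed at small density \cite{KR98,BS20}, and \cite{Bal+15} proposed that they find rare connected regions. Abbe, Li and Sly \cite{ALS22} made this rigorous. They constructed a cluster of diameter $n$ in the SBP and of diameter $(1-\veps)n$ in the ABP, together with an algorithm that finds a point in it. Their density bounds are of order $\kappa^{10}$ as $\kappa\to0$ and of order $\veps^2$ as $\veps\to0$, respectively. They also showed that most solutions with a stricter margin belong to clusters of linear diameter.

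The wide web of \cite{ALS22} is assembled from runs of one algorithm, so the construction does not tell which other solutions belong to it. Question 2 of that paper asks whether the web is unique, and whether it is the same for all algorithms. Our main result answers this for solutions with a small excess margin: all of them lie in the same cluster, however they were produced. We determine the optimal order of that excess. We also find the order of the exponent governing the size of the web in the SBP, and the asymptotic threshold for its diameter in the ABP at positive margin.

\subsection{Two thresholds for joining the wide web}
Fix $\kappa$ and a small $\alpha$ in the SBP, and consider the solutions that satisfy every constraint with $\Delta\sn$ to spare. Our results describe two transitions as $\Delta$ grows, at
\[
\Delta\asymp\frac{\alpha}{\log(1/\alpha)}\qquad\text{and}\qquad\Delta\asymp\sqrt{\frac{\alpha}{\log(1/\alpha)}}.
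\]
Below the first, almost all of these solutions are confined to small clusters. Between the two, almost all belong to the web, but some do not. Above the second, all of them belong to the web.

The second scale is familiar from other questions. It is the margin below which the overlap gap property is known to hold \cite{GKPX22}, and it governs the local entropy computations of \cite{BEKZ24}. Huang, Sellke and Sun \cite{HSS26} characterize the reach of Lipschitz algorithms through ultrametric trees of solutions. K{\i}z{\i}lda\u{g} and Li \cite{KL26} give a recenter-and-round algorithm at the corresponding density $\kappa^2\log(1/\kappa)$ for a matrix version of the SBP. We therefore claim no novelty for that order as a threshold for finding one solution. Our subject is connectivity under single flips, which has been studied with physics methods in \cite{Bar24,Bar26}. In the complementary direction, \cite{GHLS26} shows that stable algorithms cannot reliably find isolated solutions.

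\subsection{The discrepancy and connectivity interplay}
In the solid cube $[-1,1]^n$ the constraints are convex, so any two solutions are joined by a segment. We round this whole segment to a path, by repeatedly inserting midpoints and pushing all points closer to vertices. The multiscale tree is inspired by \cite{ALS22} and by the halving arguments for the Steinitz problem (see \cite{BN26}). For arbitrary matrices, each rounding step is a partial coloring in the sense of Spencer \cite{Spe85} and Lovett and Meka \cite{LM15}.

To gain the logarithm for random matrices, we round at random and cancel the large errors with a combination of columns of small total weight. It is known that the absolute convex hull of the columns contains all well-spread vectors of length $c\sqrt{\log(n/m)}$ \cite{LPRT05,Men19}. This is not enough here. At a vertex each column can be used with one sign only, and the vertex may depend on $G$ in any way. The main new ingredient, Lemma \ref{l:cover}, shows that at every vertex the directions in which these signs obstruct a correction lie near a bounded number of vectors. A random rounding error is almost orthogonal to all of them.

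\section{Results}
The parameters $\alpha$, $\kappa$, $\Delta$ and $\veps$ are fixed as $n\to\infty$. We write
\[
L:=\log(e+1/\alpha).
\]
Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between lines. An efficient algorithm is a randomized one with polynomial expected running time.

\begin{defn}[Cluster and slack]
A path is a sequence in $\{\pm1\}^n$ whose consecutive terms differ in one coordinate. Two solutions are in the same cluster if a path of solutions joins them. Diameters refer to Hamming distance. A solution $x$ has slack $\Delta\ge0$ if, for all $r$, we have $|(Gx)_r|\le(\kappa-\Delta)\sn$ in the SBP model, or $(Gx)_r\ge(\kappa+\Delta)\sn$ in the ABP model.
\end{defn}

Our main theorem holds at every margin and every density.

\begin{thm}\label{t:unique}
There is an absolute constant $C_*$ with the following property. In both models, with high probability, all solutions with slack
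\[
\Delta_*:=C_*\sqrt{\alpha/L}
\]
lie in the same cluster. On the same event, an efficient algorithm takes $G$ and any two such solutions as input and outputs a path of solutions between them.
\end{thm}

We denote this cluster by $\cW$, and set $\cW=\emptyset$ if no solution has slack $\Delta_*$. The uniqueness can also be expressed without reference to margins.

\begin{cor}\label{c:ball}
In both models, with high probability, no cluster other than $\cW$ contains a Hamming ball of radius $\lceil\Delta_*\sn\rceil$.
\end{cor}

The next theorem shows that $\cW$ is a wide web.

\begin{thm}\label{t:wide}\text{}\\
1. In the SBP model, if $\alpha\le c\kappa^2\log(e+1/\kappa)$, then $\cW$ has diameter $n$ with high probability.\\
2. In the ABP model with $\kappa<0$, the same holds with $|\kappa|$ in place of $\kappa$. If $\kappa=0$, $0<\veps<1$ and $\alpha\le c\veps$, then $\cW$ has diameter at least $(1-\veps)n$ with high probability.\\
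3. In the ABP model with $\kappa>0$, let $0<\eta<1$ and let $\veps$ be small enough in terms of $\kappa$ and $\eta$. If
\[
\alpha\le(2-\eta)\kappa^{-2}\veps^2\log(1/\veps),
\]
then $\cW$ has diameter at least $(1-\veps)n$ with high probability. If $\alpha\ge(2+\eta)\kappa^{-2}\veps^2\log(1/\veps)$, then with high probability no two solutions are at distance $(1-\veps)n$ or more.

Whenever a lower bound on the diameter is asserted, an efficient algorithm finds a point of $\cW$ with high probability.
\end{thm}

The slack in Theorem \ref{t:unique} has the optimal order.

\begin{thm}\label{t:sharp}
There is an absolute constant $c_*>0$ with the following property. In both models, for every $\kappa$ and all sufficiently small $\alpha$, with high probability some solution with slack $c_*\sqrt{\alpha/L}$ lies in a cluster of diameter at most $\alpha n/L$, and hence outside $\cW$.
\end{thm}

Typical solutions need much less slack, and this determines the size of the web.

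\begin{thm}\label{t:size}
For each $K\ge1$ there are $c_K,C_K>0$ such that the following holds in the SBP model when $\kappa\le K$ and $\alpha\le c_K\kappa^2\log(e+1/\kappa)$. Set $\theta:=\alpha/(\kappa L)$.\\
1. Let $0\le\Delta\le\kappa/2$. With high probability, all but an exponentially small fraction of the solutions with slack $\Delta$ lie in $\cW$ if $\Delta\ge C_K\theta$, and lie in clusters of diameter at most $\theta^2n$ if $\Delta\le c_K\theta$.\\
2. With high probability, taking the maximum over all clusters $\cC$,
\[
\exp\Big(-\frac{C_K\alpha^2n}{\kappa^2L}\Big)\le\frac{|\cW|}{|\tilde S(G)|}\le\max_{\cC}\frac{|\cC|}{|\tilde S(G)|}\le\exp\Big(-\frac{c_K\alpha^2n}{\kappa^2L}\Big).
\]
\end{thm}

Finally, the randomness in Theorem \ref{t:unique} is needed only for the logarithm.

\begin{thm}\label{t:worst}
Let $G$ be any $m\times n$ matrix with entries in $[-1,1]$. In both models, all solutions with slack $C\sqrt{m/n}$ lie in one cluster, and an efficient algorithm finds paths between them. In the SBP model with $m\le c\kappa^2n$, such solutions exist and their cluster has diameter $n$.
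\end{thm}

\subsection{Open problems}
Theorem \ref{t:unique} does not exclude a second wide cluster in which every point is close to violating a constraint. Thus the following part of \cite[Question 2]{ALS22} remains open.
\begin{ques}
At small density, is there a cluster other than $\cW$ with diameter close to $n$? Is $\cW$ the cluster with the most solutions?
\end{ques}
Our proof of Theorem \ref{t:size} uses that the number of SBP solutions is close to its mean.
\begin{ques}
Does Theorem \ref{t:size} have an analogue in the ABP model?
\end{ques}
The algorithm of \cite{ALS22} runs in quadratic time, while ours solves linear programs.
\begin{ques}
Can the paths of Theorem \ref{t:unique} be found in nearly quadratic time?
\end{ques}

\section{Rounding Algorithm}
This section describes one rounding step. Its lemmas are proved in Section \ref{ss:lemmas}.

\subsection{Notations}
Let $Q=[-1,1]^n$. Points of $\{\pm1\}^n$ are called vertices, and a coordinate is fractional if it lies in $(-1,1)$. We write $G_j$ for the $j$-th column, $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector, and $\xi$ for a uniform element of $\{\pm1\}^m$.

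Each row $r$ is given a tolerance $\tau_r>0$. The number of rows with small tolerance is measured by
\[
\Lambda:=\sup_{u>0}u^{-2}\,\#\{r:\tau_r\le u\}.
\]
The error allowed in row $r$ at scale $d$ is
\[
a_r(d):=\tfrac1{50}(\tau_r^2d)^{1/4}\ \text{ if }d\le\tau_r^2,\qquad a_r(d):=0\ \text{ otherwise.}
\]
Summing a geometric series gives, for every $D>0$,
\begin{equation}\label{e:sum}
\sum_{i\ge0}a_r\big((3/4)^iD\big)\le\tfrac13\min\{\tau_r,(\tau_r^2D)^{1/4}\}.
\end{equation}
Counting the terms that exceed $t$ and integrating gives
\begin{equation}\label{e:tail}
\sum_r\min\{1,(d/\tau_r^2)^{3/2}\}\le\int_0^1\Lambda d\,t^{-2/3}\,\mathrm{d}t=3\Lambda d.
\end{equation}

\begin{defn}
An input at scale $d$ is a triple $(z,s,s')$, where $z\in Q$ and $s,s'$ are vertices within $\ell_1$ distance $d$ of $z$. An output for it is a point $z'\in Q$ together with a vertex $v$ such that
\begin{equation}\label{e:out}
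\|z'-v\|_1\le\frac d{24},\qquad\|v-s\|_1\le\|z-s\|_1+\frac d{24},\qquad\|v-s'\|_1\le\|z-s'\|_1+\frac d{24}.
\end{equation}
\end{defn}
For a vertex $s$, the function $\|z-s\|_1=n-\ip zs$ is affine on $Q$. We use this repeatedly.

\subsection{Rounding step for arbitrary matrices}
We use the following theorem of Lovett and Meka \cite[Theorem 4]{LM15}. Let $u_i\in\bR^N$, $y\in[-1,1]^N$, and let $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le N/16$. For a small precision $\rho>0$, a randomized algorithm finds with probability at least $0.1$ a point $y'\in[-1,1]^N$ such that $|\ip{u_i}{y'-y}|\le\lambda_i\|u_i\|$ for all $i$, and $|y'_j|\ge1-\rho$ for at least $N/2$ coordinates. Its running time is polynomial in the input size and $1/\rho$.

While more than $d/48$ coordinates are fractional, run this algorithm on them with $\rho=n^{-2}$, repeating it if it fails. Use the threshold $a_r(d)/(6\sqrt d)$ for row $r$ and the threshold $0$ for $s$ and $s'$. After each run, move every coordinate within $\rho$ of $\pm1$ to that value. Let $z'$ be the final point and $v$ a nearest vertex.

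\begin{lem}\label{l:stepA}
There are absolute constants $c_0,d_*>0$ such that the following holds. Let $G$ have entries in $[-1,1]$, and let $\Lambda\le c_0$ and $d_*\le d\le 2n$. For every input at scale $d$ with at most $d$ fractional coordinates, this step efficiently finds an output. Moreover, $z'$ and $v$ differ in at most $d/24$ coordinates, and $|(Gz'-Gz)_r|\le a_r(d)+1/n$ for all $r$.
\end{lem}

\subsection{Rounding step for random matrices}
We first isolate the properties of $G$ that are needed. Put $k:=\lfloor\alpha^{-1/4}\rfloor$.

\begin{defn}
A sign matrix $G$ is regular if $\|G\|_{\rm op}\le2\sn$ and
\[
\big|n^{-1}\#\{j:G_j\in A\}-\bP(\xi\in A)\big|\le\alpha^{1/4}
\]
for every Boolean combination $A\subset\bR^m$ of at most $2k$ half-spaces.
\end{defn}

\begin{lem}\label{l:regular}\text{}\\
1. If $\alpha$ is below a small absolute constant, then $G$ is regular with high probability.\\
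2. If $H$ is a uniform $m\times N$ sign matrix with $N\ge Cm$, then with high probability $H[-1,1]^N$ contains the Euclidean ball of radius $N/16$ about $0$.
\end{lem}

The step depends on the scale. The absolute constant $C_0$ below is fixed in the proof of Lemma~\ref{l:stepB}.
\begin{itemize}
\item Scales $d>25m$. We use linear algebra as in \cite{BF81}. While more than $m+2$ coordinates are fractional, take a nonzero vector supported on them and orthogonal to $s$, $s'$ and all rows. Move along it until another coordinate reaches $\pm1$. Let $z'$ be the final point and $v$ a nearest vertex.
\item Scales $d\le25m$. Let $\cR:=\{r:|(Gz)_r|\le n/2\}$, and let $B_j\in\bR^{\cR}$ be the restriction of $s_jG_j-Gz/n$ to $\cR$. Sample a vertex $v$ with independent coordinates and mean $z$, and set
\[
e:=G(v-z),\qquad f_r:=\sgn(e_r)\big(|e_r|-a_r(d)\big)_+\quad(r\in\cR).
\]
With $\lambda:=\min\{d/24,\,C_0\sqrt{md/L}\}$, look for $w\in[0,1]^n$ such that
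\begin{equation}\label{e:lp}
w_j=0\text{ whenever }v_j\ne s_j,\qquad\sum_jw_j\le\lambda,\qquad\sum_jw_jB_j=f.
\end{equation}
Set $z'_j:=v_j-w_js_j$. If this linear program is infeasible or \eqref{e:out} fails, sample $v$ again.
\end{itemize}

\begin{lem}\label{l:stepB}
There are absolute constants $\alpha_0,c_0,C_0>0$ such that the following holds when $\alpha\le\alpha_0$, $n$ is large in terms of $\alpha$, and $G$ is regular. Let $\Lambda\le c_0L$, $\min_r\tau_r\ge n^{0.49}$ and $d\ge n^{0.4}$. For every input at scale $d$, this step efficiently finds an output. If $d>25m$, then $Gz'=Gz$. If $d\le25m$, then for some $0\le\delta\le\lambda/n$,
\[
|(Gz')_r-(1-\delta)(Gz)_r|\le a_r(d)\qquad\text{for all }r\in\cR.
\]
\end{lem}
We use one sufficiently small $c_0$ for Lemmas \ref{l:stepA} and \ref{l:stepB}, and take $\alpha_0$ sufficiently small.

\section{Tree indexed paths}
Let $I_1,\dots,I_m$ be nonempty closed intervals, possibly unbounded. The violation of $z\in Q$ in row $r$ is $\dist((Gz)_r,I_r)$, which is a convex function of $z$. A point is \emph{feasible} if all its violations vanish. A vertex is \emph{admissible} if its violation in each row $r$ is at most $\tau_r$.

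\begin{prop}\label{p:path}
Assume one of the following.
\begin{itemize}
\item[(A)] $G$ has entries in $[-1,1]$ and $\Lambda\le c_0$.
\item[(B)] $\alpha\le\alpha_0$, $n$ is large in terms of $\alpha$, $G$ is regular and $\Lambda\le c_0L$. All finite endpoints of the $I_r$ lie in $[-n/8,n/8]$, and
\[
\max\big\{n^{0.49},\ 120C_0\alpha L^{-1/2}\dist(0,I_r)\big\}\le\tau_r\le n/8.
\]
\end{itemize}
Then an efficient algorithm joins any two feasible vertices by a path of admissible vertices, and turns any feasible point into an admissible vertex. In case (B), if a feasible point is within $\ell_1$ distance $D$ of a vertex, then some vertex has violations at most
\begin{equation}\label{e:local}
(\tau_r^2D)^{1/4}+4D\dist(0,I_r)/n+n^{0.4}.
\end{equation}
\end{prop}

The proof occupies the rest of this section. We use Lemma \ref{l:stepA} in case (A) and Lemma \ref{l:stepB} in case (B).

\subsection{Construction of the tree}
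Let $x,y$ be feasible vertices. Level $i$ has scale $d=2n(3/4)^i$. It consists of a list of pairs $(z_h,v_h)$, $0\le h\le2^i$, with $z_h\in Q$ and $v_h$ a vertex. The list starts with $(x,x)$, ends with $(y,y)$, and satisfies
\begin{equation}\label{e:chain}
\|z_h-v_h\|_1\le d/12,\qquad\|v_h-v_{h+1}\|_1\le d.
\end{equation}
Level $0$ consists of the two end pairs. The next level is obtained by two operations at scale $d$, which split each gap of the list into two children.
\begin{itemize}
\item Between positions $h$ and $h+1$, insert an output for $\big((z_h+z_{h+1})/2,\,v_h,\,v_{h+1}\big)$.
\item Replace each old pair, except the two end pairs, by an output for $(z_h,v_h,v_h)$.
\end{itemize}
The midpoint is within $7d/12$ of both $v_h$ and $v_{h+1}$, so the inputs are valid. By \eqref{e:out}, the inserted vertex is within $15d/24$ of both, and each old vertex moves by at most $3d/24$. New neighbors are therefore within $3d/4$ of each other. Since $d/24\le(3d/4)/12$, condition \eqref{e:chain} holds at the next level.

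In case (A), the same induction shows that $z_h$ and $v_h$ differ in at most $d/12$ coordinates. Each midpoint then has at most $d/2+d/6$ fractional coordinates, as Lemma \ref{l:stepA} requires.

We stop at the first level with $d<d_*$ in case (A), or $d<n^{0.4}$ in case (B). We then join each $v_h$ to $v_{h+1}$ by flipping their differing coordinates in any order. Every vertex on the resulting path is within $\ell_1$ distance $2d$ of some $z_h$. There are $O(\log n)$ levels, and so polynomially many steps. To control bit lengths, one may move each $z_h$ towards $v_h$ onto a grid of mesh $n^{-3}$ after each level. This changes the row sums by $O(1/n)$ in total, which the bounds below absorb.

\subsection{Bounds on the violations}
By convexity, taking midpoints does not increase the largest violation in a row.

In case (A), Lemma \ref{l:stepA} and \eqref{e:sum} bound the violations on the path by $\tau_r/3+C+2d_*$. This is at most $\tau_r$, because $\tau_r\ge\Lambda^{-1/2}\ge c_0^{-1/2}$.

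In case (B), only the scales $d\le25m$ matter. Consider an input whose violations are at most $\tau_r$. For $r\in\cR$, convexity of $\dist(\cdot,I_r)$ shows that the step increases the violation by at most
\[
a_r(d)+\delta\dist(0,I_r).
\]
If $(Gz)_r>n/2$, then $I_r$ must contain $[n/8,\infty)$. Since $\|z'-z\|_1\le3d\le n/4$, the output has no violation in this row. The case $(Gz)_r<-n/2$ is the same. The bounds on $\delta$ over all levels sum to at most
\[
\frac{C_0}{n}\sum_{i\ge0}\sqrt{25m^2(3/4)^i/L}\le40C_0\alpha L^{-1/2}.
\]
By \eqref{e:sum} and induction, all points $z_h$ have violations at most $2\tau_r/3$. The final flips add at most $2n^{0.4}$, so the path is admissible.

To round a single feasible point $z$, start at scale $2n$ with $s=s'$ any vertex. Use each output $(z',v)$ to form the input $(z',v,v)$ at the next scale. The same bounds apply to the last vertex. For \eqref{e:local}, start instead at scale $D$ with the given vertex, and use \eqref{e:sum} and $\delta\le d/n$. This proves Proposition \ref{p:path}.\qed

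\section{Proof of Theorem \ref{t:unique}, Theorem \ref{t:wide} and Theorem \ref{t:worst}}

\subsection{Connectivity}
\begin{proof}[Proof of Theorem \ref{t:unique}]
We may assume that some solution $x$ has slack $\Delta_*$. Let $I_r$ be the interval of row sums allowed for such solutions, and let $\tau_r=\Delta_*\sn$. Then admissible vertices are solutions, and $\Lambda\le L/C_*^2$.

If $\alpha>\alpha_0$, then $L$ is bounded, so (A) holds for large $C_*$. If $\alpha\le\alpha_0$, then $G$ is regular with high probability. In that case $\sqrt m\dist(0,I_r)\le\|Gx\|\le2n$, so
\[
\alpha L^{-1/2}\dist(0,I_r)\le3\sqrt{\alpha n/L}.
\]
Hence (B) holds for large $C_*$, and Proposition \ref{p:path} applies in either case.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:ball}]
Let $x$ be the center of such a ball. In each row, at least $n/3$ of the products $G_{rj}x_j$ equal $1$. In the SBP model at least $n/3$ also equal $-1$. Flipping $\lceil\Delta_*\sn\rceil$ coordinates of one kind moves the row sum by at least $2\Delta_*\sn$ towards the corresponding boundary. The result is a solution, so $x$ has slack $\Delta_*$.
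\end{proof}

\begin{proof}[Proof of Theorem \ref{t:worst}]
Use case (A) with $\tau_r=\sqrt{m/c_0}$, choosing the intervals as in the proof of Theorem \ref{t:unique}. Taking instead $I_r=\{0\}$ and rounding $z=0$ gives a vertex with $\|Gx\|_\infty\le\sqrt{m/c_0}$. If $m\le c\kappa^2n$, then both $x$ and $-x$ have the required slack.
\end{proof}

\subsection{Diameter of the web}
\begin{proof}[Proof of Theorem \ref{t:wide}]
We begin with part 1. For $c\le1/2$,
\begin{equation}\label{e:range}
\alpha\le c\kappa^2\log(e+1/\kappa)\quad\text{implies}\quad\alpha/L\le2c\kappa^2.
\end{equation}
Indeed, if $\kappa\le1$ then $\alpha\le\kappa$, so $L\ge\log(e+1/\kappa)$. If $\kappa>1$ then $\log(e+1/\kappa)\le2\le2L$.

Round $z=0$ with $I_r=\{0\}$ and $\tau_r=\kappa\sn/2$. Here $\Lambda\le8cL$. For small $c$, case (A) holds if $\alpha>\alpha_0$, and case (B) holds with high probability otherwise. We obtain $x$ with $\|Gx\|_\infty\le\kappa\sn/2$. As $\Delta_*\le\kappa/2$, both $x$ and $-x$ lie in $\cW$. The same argument covers the ABP model with $\kappa<0$.

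For $\kappa\ge0$ we use the following construction. Suppose that $z\in Q$ is supported on a set $J$ with $|J|\le\veps n$, and that
\begin{equation}\label{e:sparse}
Gz\ge\big(\kappa+\Delta_*+2\sqrt{\alpha/c_0}\big)\sn\,\one.
\end{equation}
By case (A), we can round $z$ to signs $x$ on $J$, and round $0$ to signs $y$ off $J$, each with error at most $\sqrt{m/c_0}$ per row. The vertices $(x,y)$ and $(x,-y)$ then lie in $\cW$ and are at distance at least $(1-\veps)n$. Once $J$ is known, $z$ can be found by linear programming.

If $\kappa=0$, let $J$ consist of the first $\lfloor\veps n\rfloor$ columns. The right side of \eqref{e:sparse} has norm at most $C\alpha n$, so Lemma \ref{l:regular} provides $z$ when $\alpha\le c\veps$. This proves part 2.

Now let $\kappa>0$, and choose $\gamma>0$ small in terms of $\eta$. Let $J_0$ consist of the first $\lfloor\gamma\veps n\rfloor$ columns. Choose $t$ so that a standard normal variable exceeds $t$ in absolute value with probability $(1-2\gamma)\veps$. Then $t\sim\sqrt{2\log(1/\veps)}$ as $\veps\to0$. Put $h_j=\ip{G_j}{\one}/\sqrt m$. Set $u_j=\sgn(h_j)$ if $j\notin J_0$ and $|h_j|>t$, and $u_j=0$ otherwise. With high probability, $J:=J_0\cup\operatorname{supp}u$ has at most $\veps n$ elements.

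The rows are exchangeable, so $\E Gu=b\sn\,\one$, where
\[
b=\frac{n-|J_0|}{\sqrt{mn}}\,\E\big[|h_1|;|h_1|>t\big]\ge\frac{(1-3\gamma)\veps t}{\sqrt\alpha}\ge(1+\gamma)\kappa
\]
for small $\veps$ and large $n$. The vectors $u_jG_j-\E u_jG_j$ are independent, with squared norms at most $4m$ and covariances at most the identity. Hence $\|Gu-\E Gu\|^2$ has variance at most $16nm^2+2n^2m=O(n^3)$. Its mean is at most $nm\,\bP(|h_1|>t)\le\veps mn$. Since $\alpha/\veps\to0$ as $\veps\to0$, with high probability
\[
\|Gu-b\sn\,\one\|\le2\sqrt{\veps\alpha}\,n\le|J_0|/16.
\]
By Lemma \ref{l:regular}, some $w\in[-1,1]^{J_0}$ satisfies $G(u+w)=b\sn\,\one$. For small $\veps$, the point $z=u+w$ satisfies \eqref{e:sparse}.

For the converse, suppose that two solutions are at distance at least $(1-\veps)n$. Their average $z$ has at most $\veps n$ nonzero coordinates and satisfies $Gz\ge\kappa\sn\,\one$. Summing the rows gives, for any $t>0$,
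\[
\kappa\sqrt{mn}\le\sum_jz_jh_j\le\veps nt+\sum_j(|h_j|-t)_+.
\]
Take $t=\sqrt{2\log(1/\veps)}$. Hoeffding's inequality gives $\E(|h_j|-t)_+\le2\veps/t$. By the law of large numbers, with high probability such a pair forces $\kappa\sqrt\alpha\le\veps(t+2/t)+o(1)$. For small $\veps$ this contradicts the lower bound on $\alpha$.
\end{proof}

\subsection{Proofs of Lemmas}\label{ss:lemmas}
We use the following standard facts.
\begin{itemize}
\item[(F1)] Suppose a class of sets cuts out at most $\Pi$ subsets of any $N$ points. For $N$ i.i.d.\ samples, the probability that some set in the class has empirical frequency more than $t$ away from its probability is at most $8\Pi e^{-Nt^2/32}$. For half-spaces in $\bR^m$ and $N>m$, one can take $\Pi=(eN/(m+1))^{m+1}$ \cite[Chapters 12--13]{DGL96}.
\item[(F2)] A convex $\ell$-Lipschitz function of independent $[-1,1]$-valued variables has variance at most $4\ell^2$ \cite[Theorem 3.17]{BLM13}.
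\item[(F3)] Let $X_j$ be independent and centered, with total variance $\sigma^2>0$. For $1$-Lipschitz $\varphi$, the value $\E\varphi(\sum_jX_j)$ is within $C\sigma^{-2}\sum_j\E|X_j|^3$ of $\E\varphi(N(0,\sigma^2))$ \cite[Chapter 3]{CGS11}.
\item[(F4)] If $g_1,\dots,g_k$ are at pairwise Euclidean distance at least $\rho$ and $\zeta$ is a standard Gaussian vector, then $\E\max_i\ip\zeta{g_i}\ge c\rho\sqrt{\log k}$. This is Sudakov's inequality \cite[Section 7.4]{Ver18}.
\end{itemize}
For a unit vector $g$ we have $\E\ip\xi g^4=3-2\sum_rg_r^4$. The Paley--Zygmund inequality therefore gives
\begin{equation}\label{e:pz}
\bP(|\ip\xi g|>1/2)\ge3/16.
\end{equation}

\subsubsection{Proof of Lemma \ref{l:stepA}}
The threshold $\lambda_r=a_r(d)/(6\sqrt d)$ satisfies $e^{-\lambda_r^2/16}\le C\min\{1,(d/\tau_r^2)^{3/2}\}$. By \eqref{e:tail}, the sum in the Lovett--Meka condition is at most $Cc_0d+2$. This is at most $d/768$ for small $c_0$ and large $d_*$, so the condition holds while $N>d/48$.

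At most six successful runs are needed. Each changes row $r$ by at most $\lambda_r\sqrt d=a_r(d)/6$, and preserves the inner products with $s$ and $s'$. The additional moves to $\pm1$ have total $\ell_1$ length at most $1/n$. At the end, $z'$ and $v$ differ in at most $d/48$ coordinates, and $\|z'-v\|_1\le d/48$. Thus \eqref{e:out} holds.\qed

\subsubsection{Proof of Lemma \ref{l:regular}}
With high probability $\|G\|_{\rm op}\le\sn+C\sqrt m$ \cite[Theorem 4.6.1]{Ver18}. Boolean combinations of $2k$ half-spaces cut out at most
\[
2^{2^{2k}}\big(en/(m+1)\big)^{2k(m+1)}\le\exp(C\alpha^{3/4}Ln)
\]
subsets of $n$ points, for large $n$. Part 1 follows from (F1) with $t=\alpha^{1/4}$.

For part 2, (F1) and \eqref{e:pz} show that with high probability, for every unit vector $g$, at least $N/8$ columns satisfy $|\ip{H_j}g|>1/2$. The support function $\sum_j|\ip{H_j}g|$ of $H[-1,1]^N$ is then at least $N/16$ on the unit sphere.\qed

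\subsubsection{Proof of Lemma \ref{l:stepB}}
If $d>25m$, the step preserves $Gz$, $\ip zs$ and $\ip z{s'}$, and $\|z'-v\|_1\le m+2\le d/24$. This gives the claim. From now on let $d\le25m$. The possible obstructions to \eqref{e:lp} lie in
\[
\cZ:=\big\{g\in\bR^{\cR}:\#\{j:\ip{B_j}g>1\}\le n/(2k)\big\}.
\]
This set depends on $G$, $z$ and $s$, but not on $v$. We regard vectors in $\bR^{\cR}$ as vectors in $\bR^m$ that vanish outside $\cR$.

\begin{lem}\label{l:bounded}
There is an absolute constant $C_1$ such that $\|g\|\le C_1$ for all $g\in\cZ$.
\end{lem}
\begin{proof}
Let $g\in\bR^{\cR}$ be a unit vector. Put $\mu=\ip{Gz}g/n$ and $Y_j=\ip{B_j}g=s_j\ip{G_j}g-\mu$. The bound on $\|G\|_{\rm op}$ and $\|s-z\|^2\le2\|s-z\|_1\le50m$ give
\begin{equation}\label{e:mom}
|\mu|\le2,\qquad\frac1n\sum_jY_j^2\le16,\qquad\Big|\frac1n\sum_jY_j\Big|=\frac{|\ip{G(s-z)}g|}n\le15\sqrt\alpha.
\end{equation}
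We claim that $n^{-1}\sum_j|Y_j|\ge c_1$ for an absolute constant $c_1>0$.

Suppose first that $g$ is within $1/16$ of a signed coordinate vector. By the definition of $\cR$, every coordinate of every $B_j$ has absolute value at least $1/2$. Applying the second bound of \eqref{e:mom} in the direction of the difference gives $n^{-1}\sum_j|Y_j|\ge1/2-4/16$.

Otherwise $\|g\|_\infty\le1-1/512$. With $X=\ip\xi g$ we get
\[
\E(X^2-\mu^2)^2\ge\Var(X^2)=2\Big(1-\sum_rg_r^4\Big)\ge\frac1{256}.
\]
Let $A$ be the event $\big||X|-|\mu|\big|>1/100$. Its complement contributes at most $10^{-4}\E(|X|+2)^2\le9\cdot10^{-4}$ to the left side. The event $A$ contributes at most $(\E(|X|+2)^8\,\bP(A))^{1/2}\le C\bP(A)^{1/2}$, by Khintchine's inequality. Hence $\bP(A)\ge c$. Now $A$ is a Boolean combination of four half-spaces, and $|Y_j|\ge\big||\ip{G_j}g|-|\mu|\big|$. Regularity gives the claim.

For small $\alpha_0$, the claim and \eqref{e:mom} yield $n^{-1}\sum_j(Y_j)_+\ge c_1/3$. By Cauchy--Schwarz, the fraction of $j$ with $Y_j>c_1/6$ is at least $(c_1/24)^2$, which exceeds $1/(2k)$. The lemma follows with $C_1=6/c_1$.
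\end{proof}

\begin{lem}\label{l:cover}
There are an absolute constant $C_2$ and a set of fewer than $k$ vectors $g_i\in\cZ$ such that, for all $f\in\bR^{\cR}$,
\[
\sup_{g\in\cZ}\ip gf\le\max_i\ip{g_i}f+\frac{C_2}{\sqrt L}\max\{\|f\|,\ n^{1/3}\|f\|_\infty\}.
\]
\end{lem}
\begin{proof}
Consider the norm
\[
\|g\|_*:=\inf\{\|g'\|+n^{-1/3}\|g''\|_1:g=g'+g''\}.
\]
It satisfies $\ip gf\le\|g\|_*\max\{\|f\|,n^{1/3}\|f\|_\infty\}$. It suffices to show that $\cZ$ has no $k$ points at pairwise $\|\cdot\|_*$-distance greater than $C_2/\sqrt L$. A maximal separated subset then has the required property.

Suppose $g_1,\dots,g_k$ are such points. Let $T$ be the set of rows in which some $g_i$ exceeds $n^{-1/4}$ in absolute value. By Lemma \ref{l:bounded}, $|T|\le kC_1^2\sn$. Let $\hat g_i$ be $g_i$ with the coordinates in $T$ set to zero. Then
\[
\|g_i-\hat g_i\|_*\le n^{-1/3}C_1\sqrt{|T|}=o(1),
\]
so the $\hat g_i$ are at pairwise Euclidean distance at least $C_2/(2\sqrt L)$. Put $M=\max_i\ip\xi{g_i}$. Jensen's inequality, the multivariate central limit theorem and (F4) give, in this order,
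\[
\E M\ge\E\max_i\ip\xi{\hat g_i}\ge\E\max_i\ip\zeta{\hat g_i}-o(1)\ge cC_2\sqrt{(\log k)/L}-o(1).
\]
The error is uniform because $k$ is fixed, $\|\hat g_i\|\le C_1$ and $\|\hat g_i\|_\infty\le n^{-1/4}$.

Since $\log k\ge L/5$, an absolute choice of $C_2$ ensures $\E M\ge1+10C_1$. By (F2), $\Var M\le4C_1^2$, so $\bP(M\le1+2C_1)\le1/16$. By the symmetry of $\xi$, with probability at least $7/8$ we have both
\[
\max_i\ip\xi{g_i}>1+2C_1\qquad\text{and}\qquad\min_i\ip\xi{g_i}<-1-2C_1.
\]
By regularity, more than $n/2$ columns $G_j$ satisfy both inequalities. For each such column, whatever the sign $s_j$, some $i$ has $s_j\ip{G_j}{g_i}>1+2C_1$. Since $|\ip{Gz}{g_i}|/n\le2C_1$, this implies $\ip{B_j}{g_i}>1$. But the $k$ vectors $g_i\in\cZ$ together allow at most $n/2$ such columns, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:stepB}]
Suppose that $w$ satisfies \eqref{e:lp}, and put $\delta=\sum_jw_j/n$. Then $z'\in Q$ and $\|z'-v\|_1\le\lambda\le d/24$. On the rows in $\cR$,
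\[
Gz'=Gz+e-\sum_jw_js_jG_j=(1-\delta)Gz+e-f,
\]
and $|e_r-f_r|\le a_r(d)$. It remains to show that each sample succeeds with probability at least $1/2-o(1)$. All probabilities below refer to $v$ alone.

The variables $v_j-z_j$ are independent, centered and bounded by $2$. Their total variance is $\sum_j(1-z_j^2)\le2d$. By Chebyshev's inequality, the last two conditions of \eqref{e:out} hold with probability $1-O(1/d)$. On this event, $v$ and $s$ differ in at most $d$ coordinates. Bernstein's inequality gives
\begin{equation}\label{e:bern}
\bP(|e_r|>t)\le2\exp\big(-t^2/(4d+2t)\big).
\end{equation}
If $d\le n^{0.95}$, then $a_r(d)\ge n^{0.0075}\sqrt d/50$ for all $r$. Thus $f=0$ with probability $1-o(1)$, and $w=0$ works. Assume now that $d>n^{0.95}$.

We first bound the norms of $f$. By \eqref{e:bern}, $\|f\|_\infty\le n^{0.6}$ with probability $1-o(1)$, and $\E e_r^8\le Cd^4$. We always have $\E f_r^2\le2d$. When $d\le\tau_r^2$, we also have
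\[
\E f_r^2\le\E e_r^8/a_r(d)^6\le Cd\,(d/\tau_r^2)^{3/2}.
\]
By \eqref{e:tail} and Markov's inequality, with probability at least $1/2$,
\[
\|f\|\le\min\{2\sqrt{md},\ Cd\sqrt{c_0L}\}.
\]
With $C_0=3C_2$ and $c_0$ small, this gives $C_2\|f\|/\sqrt L\le2\lambda/3$.

Next we bound $\ip{g_i}f$ for the vectors of Lemma \ref{l:cover}. Each $f_r$ is an odd $1$-Lipschitz function of $e_r$, so (F3) gives $|\E f_r|\le C$. Hence $|\E\ip{g_i}f|\le C\sqrt m$. Writing $\sigma_r$ for the sign of $g_{i,r}$, we have
\[
\ip{g_i}f=\sum_r|g_{i,r}|\big(\sigma_re_r-a_r(d)\big)_+-\sum_r|g_{i,r}|\big(-\sigma_re_r-a_r(d)\big)_+.
\]
Both sums are convex and $2C_1\sn$-Lipschitz in $v$. By (F2), $\Var\ip{g_i}f\le Cn$. Thus $\max_i\ip{g_i}f\le n^{0.6}$ with probability $1-o(1)$.

Since $\lambda\ge cn^{0.95}/\sqrt L$, Lemma \ref{l:cover} now shows that with probability at least $1/2-o(1)$,
\begin{equation}\label{e:dual}
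\sup_{g\in\cZ}\ip gf\le2\lambda/3+O(n^{0.94})\le\lambda.
\end{equation}

Finally, we deduce \eqref{e:lp}. Let $P$ be the set of sums $\sum_jw_jB_j$, where $w\in[0,1]^n$ satisfies the first two conditions of \eqref{e:lp}. It is compact and convex and contains $0$. If $f\notin P$, separation and rescaling give $g$ with
\[
\max_{p\in P}\ip gp\le\lambda<\ip gf.
\]
By \eqref{e:dual}, $g\notin\cZ$. So more than $n/(2k)-d\ge\lambda$ indices have both $v_j=s_j$ and $\ip{B_j}g>1$. Spreading total weight $\lambda$ evenly over them gives $p\in P$ with $\ip gp>\lambda$. This contradiction shows that $f\in P$.
\end{proof}

\section{Proof of Theorem \ref{t:sharp}}
We construct a solution whose row sums are all close to the same boundary, and then show that any such solution is trapped.

\subsection{Vertices with prescribed row sums}
\begin{lem}\label{l:target}
Let $K>0$, let $\alpha$ be small in terms of $K$, and fix $b\in[-K,K]$. With high probability some vertex $x$ satisfies $\|Gx-b\sn\,\one\|_\infty\le4\alpha^{11/20}\sn$.
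\end{lem}
\begin{proof}
Write $G=(G',H)$, where $H$ has $N=\lceil n/2\rceil$ columns. By Lemma \ref{l:regular}, with high probability $b\sn\,\one$ is the image under $G'$ of a point of the cube. Case (A) of Proposition \ref{p:path} then gives signs $x'$ such that $t:=b\sn\,\one-G'x'$ satisfies $\|t\|_\infty\le C\sqrt m$. We condition on $G'$ and $x'$.

Say that $y\in\{\pm1\}^N$ hits row $r$ if $|(Hy)_r-t_r|\le\alpha\sqrt N$. After division by $\sqrt N$, this window has length $2\alpha$ and lies within $C\sqrt\alpha$ of $0$. The probability $p_r$ of a hit is therefore at least $\alpha/2$. Let $Y$ count the $y$ that hit every row.

Suppose $y,y'$ have overlap $q=\ip y{y'}/N$ with $|q|\le1/2$. On the product of two such windows, the normal density with correlation $q$ is at most $\exp(q^2+C\alpha|q|)$ times the product density. The sum and difference of $(Hy)_r$ and $(Hy')_r$ are independent, and each has at least $N/4$ terms. By the Berry--Esseen theorem, both vectors hit row $r$ with probability at most $p_r^2\exp(q^2+C\alpha|q|+o(1))$, uniformly in $r$ and $q$. For $|q|>1/2$ we use the bound $p_r$. The fraction of pairs with overlap $q$ is at most $e^{-q^2N/2}$, so
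\[
\frac{\E Y^2}{(\E Y)^2}\le\sum_{|q|\le1/2}e^{-q^2N/2+m(q^2+C\alpha|q|)+o(n)}+2e^{-N/8}(2/\alpha)^m\le e^{C\alpha^4n}.
\]
By Paley--Zygmund, $\bP(Y\ge\E Y/2)\ge e^{-C\alpha^4n}$.

Consider the least number of rows of $H$ that must be replaced to make $Y\ge\E Y/2$. Changing one row changes this number by at most $1$. By the bounded differences inequality, its mean is at most $C\sqrt{m\alpha^4n}$, and with high probability it is at most $h:=\lceil C\alpha^{5/2}n\rceil$. So with high probability at least $\E Y/2$ vectors $y$ miss at most $h$ rows.

Most of these vectors have small total error on the rows they miss. Indeed, $\E\exp((Hy)_r^2/(4N))\le2$. For a fixed set $T$ of at most $h$ rows, the expected number of $y$ that hit all rows outside $T$ and satisfy $\sum_{r\in T}(Hy)_r^2>\alpha^{12/5}n^2$ is thus at most
\[
\E Y\cdot(4/\alpha)^h\exp(-\alpha^{12/5}n/4).
\]
There are $e^{O(hL)}$ choices of $T$, and $\alpha^{5/2}L=o(\alpha^{12/5})$ as $\alpha\to0$. For small $\alpha$, the total is an exponentially small multiple of $\E Y$. By Markov's inequality, with high probability there is a vertex $x_0=(x',y)$ with
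\[
Gx_0=b\sn\,\one+u+\rho,\qquad\|u\|_\infty\le\alpha\sn,\qquad\|\rho\|\le\alpha^{6/5}n+C\sqrt{mh}\le2\alpha^{6/5}n.
\]
Here $u$ and $\rho$ are the parts of $Hy-t$ on the rows that are hit and missed.

It remains to remove $\rho$. Put $\beta=32\alpha^{6/5}$. By Lemma \ref{l:regular}, there is $w\in Q$ with $\beta Gw=-(1-\beta)\rho$. The point $z=(1-\beta)x_0+\beta w$ satisfies
\[
Gz=(1-\beta)(b\sn\,\one+u),\qquad\|z-x_0\|_1\le2\beta n.
\]
It is feasible for $I_r=[(b-2\alpha)\sn,(b+2\alpha)\sn]$. With $\tau_r=\sqrt m$, case (B) holds for small $\alpha$. By \eqref{e:local}, some vertex $x$ has
\[
\|Gx-b\sn\,\one\|_\infty\le2\alpha\sn+(2\beta mn)^{1/4}+8\beta K\sn+n^{0.4}\le4\alpha^{11/20}\sn.\qedhere
\]
\end{proof}

\subsection{Trapped solutions}
\begin{proof}[Proof of Theorem \ref{t:sharp}]
Let $\ell=\lfloor c_2m/L\rfloor$ for a small absolute constant $c_2$. Consider $y\in\{0,\pm1\}^n$ with exactly $\ell$ nonzero entries. By \eqref{e:pz}, each row has $(Gy)_r>\sqrt\ell/2$ with probability at least $3/32$. The number of such $y$ is at most $(2en/\ell)^\ell\le e^{m/20}$. By a union bound, with high probability every such $y$ has a row with $(Gy)_r>\sqrt\ell/2$. Applying this to $-y$, it also has a row with $(Gy)_r<-\sqrt\ell/2$.

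Set $c_*=\sqrt{c_2}/2$ and $\Delta=c_*\sqrt{\alpha/L}$. Apply Lemma \ref{l:target} with $b=\kappa-\Delta-4\alpha^{11/20}$ in the SBP model, and with $b=\kappa+\Delta+4\alpha^{11/20}$ in the ABP model. For small $\alpha$, the resulting vertex $x$ has slack $\Delta$, and every row satisfies
\[
|(Gx)_r-\kappa\sn|\le(\Delta+8\alpha^{11/20})\sn<\sqrt\ell.
\]
Every vertex at Hamming distance $\ell$ from $x$ has the form $x+2y$ with $y$ as above, so it violates a constraint. The cluster of $x$ therefore has diameter at most $2\ell\le\alpha n/L$. It differs from $\cW$ by Theorem \ref{t:wide}.
\end{proof}

\section{Proof of Theorem \ref{t:size}}
In this section $C$ and $c$ may depend on $K$. By \eqref{e:range}, taking $c_K$ small makes $\alpha$, $\theta/\kappa$ and $\Delta_*/\kappa$ as small as we wish.

For $b\in[\kappa/2,\kappa]$, let $Z_b$ count the vertices with $\|Gx\|_\infty\le b\sn$, and put $P_b=\bP(|N(0,1)|\le b)$. Then $c\kappa\le P_b\le\kappa$, and we may assume $\alpha\log(1/P_b)\le1/10$. The main theorem of \cite{ALS21} states that $Z_b/\E Z_b$ converges to a lognormal law whenever $\alpha\log(1/P_b)<\log2$. Hence, for each fixed $b$, with high probability
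\begin{equation}\label{e:count}
Z_b=2^nP_b^me^{o(n)}\ge e^{n/2}.
\end{equation}
We use this with $b=\kappa-\Delta$ as follows. Suppose that, for each fixed $x$ and conditionally on $x$ having slack $\Delta$, a property of $(G,x)$ fails with probability at most $e^{-\gamma n}$. By Markov's inequality and \eqref{e:count}, with high probability it fails for at most a fraction $e^{-\gamma n/2}$ of the solutions with slack $\Delta$. Under this conditioning the rows remain independent.

\subsection{Solutions in the web}
Let $\Delta>0$, condition on $x$ having slack $\Delta$, and set
\[
\tau_r:=\min\{\kappa\sn-|(Gx)_r|,\ \kappa\sn/2\}\ge\Delta\sn.
\]
For fixed $u\ge\Delta$, the central limit theorem gives $\bP(\tau_r\le u\sn)\le Cu/\kappa$. Apply the Chernoff bound to the finitely many values $u=2^i\Delta\le\kappa$. Except with exponentially small probability,
\[
\#\{r:\tau_r\le u\sn\}\le Cmu/\kappa\qquad\text{for all }u\ge\Delta.
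\]
Thus, with high probability, all but an exponentially small fraction of the solutions with slack $\Delta$ have
\[
\Lambda\le\frac{C\alpha}{\kappa\Delta}=\frac{C\theta}{\Delta}L.
\]
This is at most $c_0L$ once $\Delta\ge A\theta$, for a constant $A$ depending only on $K$.

For such a solution, take $I_r=[-\kappa\sn+\tau_r,\ \kappa\sn-\tau_r]$. These intervals contain $0$, so case (B) holds when $G$ is regular. The vertex $x$ is feasible, and so is every solution with slack $\kappa/2$. The latter exist by \eqref{e:count} and belong to $\cW$. Since admissible vertices are solutions, Proposition \ref{p:path} gives $x\in\cW$. This proves the first claim of part 1.

Now take $\Delta=A\theta$, which is at most $\kappa/2$ for small $c_K$. Since $P_\kappa/P_{\kappa-\Delta}\le1+C\Delta/\kappa$, equation \eqref{e:count} gives
\[
\frac{|\cW|}{Z_\kappa}\ge\frac{Z_{\kappa-\Delta}}{2Z_\kappa}\ge\exp(-C\alpha\theta n/\kappa).
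\]
This is the lower bound in part 2.

\subsection{Solutions in small clusters}
We use the first moment argument for freezing from \cite{APZ19,PX21,ALS21}, at a suitably chosen distance; see also \cite{BEKZ24}. Let $a=\gamma\theta$ for a small constant $\gamma$, and let $\ell=\lfloor a^2n\rfloor$. Suppose $0\le\Delta\le a$, and put $b=\kappa-\Delta$.

Fix vertices $x,y$ at Hamming distance $\ell$. In a given row, their sums divided by $\sn$ are $U+V$ and $U-V$. Here $U$ and $V$ are independent and asymptotically normal, with variances $1-a^2$ and $a^2$. With probability at least $ca$, we have $U\in[b,b+a]$ and $V\in[-3a,-2a]$. On this event $|U+V|\le b$ and $U-V>\kappa$. So, conditionally on $x$ having slack $\Delta$, each row excludes $y$ with probability at least $ca/\kappa$.

The conditional probability that some solution is at distance exactly $\ell$ from $x$ is therefore at most
\[
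\Big(\frac{en}\ell\Big)^\ell e^{-cam/\kappa}=\exp\Big(\theta^2n\Big[\gamma^2\log\frac{e}{\gamma^2\theta^2}-c\gamma L\Big]+o(n)\Big).
\]
Since $\log(1/\theta)\le CL$, a small choice of $\gamma$ makes this at most $e^{-c\theta^2Ln}$. Hence, with high probability, all but a fraction $e^{-c\theta^2Ln}$ of the solutions with slack $\Delta$ have their entire cluster within distance $\ell$. As $2\ell\le\theta^2n$, this completes part 1.

Finally, take $\Delta=0$. A cluster that contains one of these solutions has at most $(en/\ell)^\ell\le e^{n/10}$ points. Every other cluster has at most $Z_\kappa e^{-c\theta^2Ln}$ points. Since $\theta^2L=\alpha^2/(\kappa^2L)\le\alpha$ and $Z_\kappa\ge e^{n/2}$, the upper bound in part 2 follows.\qed

\end{document}
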